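# Strongly-consistent, distribution-free estimation of all probabilities at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relative frequency estimates the probability of each Borel set under an arbitrary unknown distribution on the line, but the exceptional null set depends on the set. It is shown that the existence of estimators (each a Borel function of the data) for which one null set per distribution serves all Borel sets is independent of ZFC, provided ZFC is consistent. Under the continuum hypothesis such estimators exist and even obey the law of the iterated logarithm; in a Silver forcing extension none exist for the $F_\sigma$ sets. For permutation-invariant estimators the question is settled in ZFC: they exist for the sets which are both $F_\sigma$ and $G_\delta$, but not for the $F_\sigma$ sets. For strongly-consistent confidence intervals, the independence and the permutation-invariant impossibility both occur already for the compact sets.

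*Keywords:* Strongly-consistent estimators; Confidence intervals; Glivenko–Cantelli theorem; Empirical distribution; Permutation invariance; Baire category; Continuum hypothesis; Silver forcing

## 1. Introduction

Let $X_1,X_2,\dots$ be iid observations from a completely unknown distribution $F$ on $\mathbb R$. This article asks how much of $F$ can be recovered, in the limit, from a single realization. More precisely, a *parameter* is a real-valued function $\theta(F)$ defined for every $F$, and an *estimator* is a sequence of Borel functions $T_n(X_1,\dots,X_n)$. Given an uncountable family of parameters, estimators are sought which all converge to their targets outside a single null set.

Two requirements will be considered:

*distribution-free* (valid for every $F$; this is imposed throughout);
*permutation-invariant* (each $T_n$ is symmetric in its arguments).

The letter $F$ stands for both the measure and its distribution function, $P_F$ is the law of the whole sequence, $F_n$ is the empirical distribution, and $\|\cdot\|$ is the supremum norm on distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that

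$$P_F(\|F_n-F\|>t)\le 2e^{-2nt^2}\qquad\text{for all }F,\ n\text{ and }t>0.\tag{1}$$

Thus, with $\varepsilon_n=n^{-1/4}$, the set

$$E_F=\{x\in\mathbb R^\infty:\ \|F_n-F\|\le\varepsilon_n\text{ for all large }n\}\tag{2}$$

has $P_F$-probability one.

The classical estimator $\theta(F_n)$ has two well-known defects. The first concerns the lower and upper quantiles

$$q_F(\beta)=\inf\{x:F(x)\ge\beta\},\qquad Q_F(\beta)=\sup\{x:F(x)\le\beta\},\qquad 0<\beta<1,$$

whose sample versions need not converge. This defect can be removed. Feldman and Tucker (1966) used shifted order statistics, and Gilat and Hill (1992) constructed a refined empirical distribution all of whose quantiles converge almost surely. From it Gilat and Hill (1996) obtained permutation-invariant, distribution-free intervals which converge almost surely, as sets, to $[q_F(\beta),Q_F(\beta)]$.

The second defect concerns the probabilities $F(A)$. Although $F_n(A)\to F(A)$ a.s. for each Borel set $A$, for continuous $F$ there is no realization on which this holds for all $A$, as is seen by taking $A=\{X_1,X_2,\dots\}$. It fails even for compact sets, since the complement of this $A$ contains a compact set of probability greater than $\frac12$. The success with quantiles suggests asking whether another refinement of $F_n$ removes this defect as well.

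Three lines of earlier work come close to this question. Le Cam and Schwartz (1960), Cover (1973) and Dembo and Peres (1994) studied which parameters can be estimated, or which hypotheses decided, one at a time. Glivenko–Cantelli theory (e.g., Talagrand, 1987; van Handel, 2013) treats many sets at once, but for the fixed estimator $F_n$. Devroye and Györfi (1990) allowed any estimator which is a probability measure, and showed that none converges in total variation for all $F$. Here no uniformity in $A$ is demanded, and the estimates of different sets need not be related in any way, so their theorem does not apply.

The purpose of this article is to show that the question has a sharp answer for permutation-invariant estimators, and that without permutation invariance it cannot be decided from the usual axioms of set theory (ZFC). The notion of consistency is the following.

**Definition.** Let $\Theta$ be a family of parameters. Estimators $T_n^\theta$, $\theta\in\Theta$, are *simultaneously strongly consistent* if for every $F$ there is a Borel set $N_F\subset\mathbb R^\infty$ with $P_F(N_F)=0$ such that

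$$\lim_{n\to\infty}T^\theta_n(x_1,\dots,x_n)=\theta(F)\qquad\text{for all }\theta\in\Theta\text{ and all }x\notin N_F.\tag{3}$$

Compact intervals $I_n^\theta$ with Borel endpoints are *simultaneously strongly consistent* if, with $N_F$ as before,

$$\lim_{n\to\infty}I^\theta_n(x_1,\dots,x_n)=\{\theta(F)\}\qquad\text{for all }\theta\in\Theta\text{ and all }x\notin N_F.\tag{4}$$

**Remarks.** The limit in (4) is set-theoretic, as in Gilat and Hill (1996): the true value is eventually covered, and each false value is eventually excluded. For countable $\Theta$, simultaneous consistency is the same as strong consistency of each member. Estimators or intervals *for a class of sets* mean those for the parameters $F\mapsto F(A)$, $A$ in that class, and are written $T_n(A)$ and $I_n(A)$.

## 2. Main theorem and examples

A parameter is of *Baire class one* if it is the pointwise limit of a sequence of weakly continuous parameters. The next definition expresses the idea that all the estimators are given by one explicit rule.

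**Definition.** Give the nonempty compact subsets of $\mathbb R$ the Hausdorff metric. Estimators for the $F_\sigma$ sets are *jointly Borel* if each $T_n(\bigcup_mK_m)$ is a Borel function of the data together with the sequence of compact sets $(K_m)$. Intervals for the compact sets are *jointly Borel* if the endpoints of each $I_n(K)$ are Borel functions of the data together with $K$.

The failure of $F_n$ on compact sets is easy to repair.

**Example 2.1.** For closed $K$, let $K^r$ be its open $r$-neighborhood, and put $T_n(K)=F_n(K^{r_n})$, where $r_n=n^{-1/8}$. The set $K^{r_n}\cap[-M,M]$ is a union of at most $M/r_n+2$ intervals. On $E_F$, therefore, its $F_n$- and $F$-measures eventually differ by at most $2\varepsilon_n(M/r_n+2)$, which tends to zero. Since $F(K^{r_n})\to F(K)$, and the masses outside $[-M,M]$ are eventually small for large $M$, it follows that $T_n(K)\to F(K)$ on $E_F$ for every closed $K$.

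The main result says how far this can be taken.

**Theorem 1.**

(i) *There are permutation-invariant, simultaneously strongly consistent estimators for all parameters of Baire class one. These include $q_F(\beta)$ and $Q_F(\beta)$ for all $\beta\in(0,1)$, and $F(A)$ for all sets $A$ which are both $F_\sigma$ and $G_\delta$.*

(ii) *There are no permutation-invariant, simultaneously strongly consistent estimators for the $F_\sigma$ sets, and no such intervals for the compact sets. The same is true with "jointly Borel" in place of "permutation-invariant."*

(iii) *Assume the continuum hypothesis. Then there are simultaneously strongly consistent estimators for the family of all parameters which have strongly consistent estimators individually, and likewise for intervals. Moreover, for each $\alpha\in(0,1)$ there are estimators $F_n^*(A)$ such that for every $F$, outside one $P_F$-null set,*

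$$\limsup_{n\to\infty}\frac{|F_n^*(A)-F(A)|}{\sqrt{2n^{-1}\log\log n}}=\sqrt{F(A)(1-F(A))}\qquad\text{for all Borel }A,\tag{5}$$

*and such that $P_F(F_n^*(A)=F_n(A)\text{ for all }n)\ge1-\alpha$ for each $F$ and each Borel $A$.*

(iv) *If ZFC is consistent, then it is consistent with ZFC that there are no simultaneously strongly consistent estimators for the $F_\sigma$ sets, and no such intervals for the compact sets.*

*Hence, if ZFC is consistent, the existence of simultaneously strongly consistent estimators for the Borel sets can be neither proved nor refuted in ZFC. The same holds for intervals for the compact sets.*

**Remarks.** Part (i) is a variant of the arguments of Le Cam and Schwartz and of Dembo and Peres, and is included to show that (ii) is sharp in the Borel hierarchy. The new content is in (ii)–(iv).

By (ii) and (iii), under the continuum hypothesis there is an inference problem for iid data which can be solved, but not from the order statistics, even though these are sufficient for every sample size.

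Ben-David et al. (2019) found a learning problem, for finitely supported distributions, whose solvability is independent of ZFC. Hart (2019) showed that the maps underlying its solution cannot be Borel. In (iii) each estimator is a Borel function of the data. What is nonconstructive, necessarily so by (ii), is the choice of an estimator for each set. The exact set-theoretic strength of the conclusion of (iii) is not determined here.

Table 1 summarizes the conclusions for probabilities. Its first row follows from (2).

*Table 1. Existence of simultaneously strongly consistent procedures*

| Class of sets | Permutation-invariant estimators | Permutation-invariant intervals | Arbitrary estimators | Arbitrary intervals |
|---|---|---|---|---|
| Half-lines | yes | yes | yes | yes |
| Compact sets | yes | no | yes | independent |
| Sets both $F_\sigma$ and $G_\delta$ | yes | no | yes | independent |
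| $F_\sigma$ sets | no | no | independent | independent |
| Borel sets | no | no | independent | independent |

**Example 2.2.** Assume the continuum hypothesis, and let $F$ be uniform on $[0,1]$. Suppose an opponent sees the entire realization and only then names a Borel set $A$. Almost surely, whichever set is named, the intervals $F_n^*(A)\pm\varepsilon_n$ eventually contain the Lebesgue measure of $A$. If the opponent names $A=\{X_1,X_2,\dots\}$, every observation falls in $A$, and yet $F_n^*(A)\to0$.

**Example 2.3.** Let $d_n\to0$, however slowly. No permutation-invariant estimators satisfy, for every $F$ and outside one $P_F$-null set, $|T_n(K)-F(K)|\le d_n$ eventually for each compact $K$. Otherwise the intervals $T_n(K)\pm d_n$ would contradict (ii). Thus the convergence in Example 2.1 has no universal rate, in contrast to (5).

## 3. Proof of Theorem 1

The first lemma shows that the single event (2) suffices for Baire class one.

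**Lemma 3.1.** *If $\theta$ is of Baire class one, there is a permutation-invariant estimator which, for every $F$, converges to $\theta(F)$ everywhere on $E_F$.*

**Proof.** Let $\theta_m\to\theta$ pointwise, with $\theta_m$ weakly continuous. Use the Lévy metric, which metrizes weak convergence and is dominated by $\|\cdot\|$. Let $m_n$ be the largest $m\le n$ such that $\theta_m$ has oscillation at most $1/m$ on the open ball of radius $2\varepsilon_n$ about $F_n$, with $m_n=1$ if there is none. Put $T_n=\theta_{m_n}(F_n)$. This is Borel, because the set of centers at which the oscillation exceeds $1/m$ is open.

On $E_F$ the ball eventually contains $F$, and it shrinks to $F$. Continuity of each $\theta_m$ gives $m_n\to\infty$, and for large $n$, $|T_n-\theta_{m_n}(F)|\le1/m_n$. $\square$

The next lemma is the key to (iii). If a sequence has limiting distribution $G$ but lies in a prescribed $P_G$-null set, then it can be recognized in finite time as not being iid from *any* distribution. A similar idea appears in the theory of randomness tests for classes of measures (cf. Bienvenu et al., 2011).

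**Lemma 3.2.** *Let $G$ be a distribution, $N$ a $P_G$-null set, and $\alpha>0$. There is a stopping time $\tau\le\infty$, with each event $\{\tau\le n\}$ Borel in $x_1,\dots,x_n$, such that*

(a) *$P_F(\tau<\infty)\le\alpha$ for every $F$;*

(b) *$\tau(x)<\infty$ for every $x\in N$ along which $\|F_n-G\|\to0$.*

**Proof.** By the construction of product measure, $N$ is covered by rectangles $R_1,R_2,\dots$ with $\sum_mP_G(R_m)\le\alpha/2$, where $R_m$ restricts each of the first $k_m\geq1$ coordinates to an interval. For every $F$,

$$P_F(R_m)\le P_G(R_m)+2k_m\|F-G\|.\tag{6}$$

Put $\alpha_m=2^{-m-1}\alpha$ and $d_m=\alpha_m/(4k_m)$, and choose $n_m\ge k_m$ with $\sum_{n\ge n_m}2\exp(-2nd_m^2)\le\alpha_m$. Let $\tau$ be the first $n$ such that, for some $m$,

$$n\ge n_m,\qquad x\in R_m,\qquad\|F_n-G\|\le d_m.\tag{7}$$

Then (b) is clear.

For (a), fix $F$ and $m$. If $\|F-G\|\le2d_m$, then by (6) the probability that (7) ever holds is at most $P_G(R_m)+\alpha_m$. If $\|F-G\|>2d_m$, then (7) forces $\|F_n-F\|>d_m$, so by (1) that probability is at most $\alpha_m$. Summing over $m$ gives (a). $\square$

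This will be combined with two classical devices: the well-ordering argument of Sierpiński (1934), and selection of the first member of a list that fits the data, as in Cover (1973).

**Lemma 3.3.** *Assume the continuum hypothesis. Let $J$ have cardinality at most that of the continuum, and for $t\in J$ let $S_n^t:\mathbb R^n\to\mathbb R^d$ be Borel. For each $t$ and $F$, let $\Gamma(t,F)$ be a set of sequences in $\mathbb R^d$, closed under changing finitely many terms, such that $(S_n^t)_n\in\Gamma(t,F)$ $P_F$-a.s. Then for each $\alpha>0$ there are Borel functions $\tilde S_n^t:\mathbb R^n\to\mathbb R^d$ such that*

(a) *$P_F(\tilde S_n^t=S_n^t\text{ for all }n)\ge1-\alpha$ for each $t$ and $F$;*

(b) *for every $F$, outside one $P_F$-null set, $(\tilde S_n^t)_n\in\Gamma(t,F)$ for all $t\in J$.*

**Proof.** Label the distributions injectively by countable ordinals, and do the same for $J$. Write $F\prec t$ if $F$ has a smaller label than $t$. Each $t$ has countably many $F\prec t$, and for each $F$ the relation $F\prec t$ fails for only countably many $t$.

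Fix $t$, and list the distributions $G\prec t$ without repetition as $G_1,G_2,\dots$ (the list may be finite or empty). Let $N_j$ be a $P_{G_j}$-null set outside which $(S_n^t)\in\Gamma(t,G_j)$, and fix a sequence $y^j\notin N_j$. Let $\tau_j$ be given by Lemma 3.2 for $G_j$, $N_j$ and $2^{-j}\alpha$. Let $j(n)$ be the least $j$ with $\|F_n-G_j\|\le\varepsilon_n$, or $\infty$ if there is none. Define

$$\tilde S_n^t(x_1,\dots,x_n)=\begin{cases}S_n^t(y^{j}_1,\dots,y^{j}_n)&\text{if }j(n)=j<\infty\text{ and }\tau_j\le n,\\ S_n^t(x_1,\dots,x_n)&\text{otherwise.}\end{cases}$$

These functions are Borel, and (a) follows from $\sum_jP_F(\tau_j<\infty)\le\alpha$.

Note that on $E_F$, each $j$ with $G_j\ne F$ equals $j(n)$ for only finitely many $n$.

Suppose first that $F\prec t$, say $F=G_j$, and let $x\in E_F$. Then $j(n)=j$ eventually. If $\tau_j(x)<\infty$, then $\tilde S_n^t(x)=S_n^t(y^j)$ eventually. If $\tau_j(x)=\infty$, then $x\notin N_j$ by Lemma 3.2(b), and $\tilde S^t_n(x)=S^t_n(x)$ eventually. In both cases $(\tilde S_n^t(x))\in\Gamma(t,F)$. Thus the one event $E_F$ serves all $t$ with $F\prec t$.

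Suppose next that $F$ is not on the list. Then $j(n)\to\infty$ on $E_F$. By the Borel–Cantelli lemma, $P_F$-a.s. only finitely many $\tau_j$ are finite. Hence a.s. $\tilde S_n^t=S_n^t$ eventually, and so $(\tilde S_n^t)\in\Gamma(t,F)$ a.s. For a given $F$ this case arises for only countably many $t$, which proves (b). $\square$

For the negative results, let $\mathbb N=\{1,2,\dots\}$, $Z=\{0,1\}^{\mathbb N}$ and $\Omega=Z^{\mathbb N}$, with fair coin-tossing measure and addition modulo 2. A point $u\in\Omega$ is an array with rows $u^1,u^2,\dots$, and position $(i,k)$ is in row $i$ and column $k$. Row $i$ will generate the $i$th observation. An *alteration of $u$ on $D$* is an array which agrees with $u$ outside the set of positions $D$.

The following lemma, in the spirit of Eggleston (1954), says that no null set can guard against all sufficiently sparse alterations.

**Lemma 3.4.** *Let $Y$ be a compact metric space with a Borel probability measure (possibly a single point), and let $C\subset Y\times\Omega$ be compact with product measure greater than $0.9$. There is an integer-valued function $\rho$ with the following property. Suppose that sets of positions $D_m$ and integers $n_m\ge m$ satisfy, for all $m\geq1$,*

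$$|D_1\cup\dots\cup D_m|\le n_m^3,\qquad k>\rho(n_m)\ \text{ for all }(i,k)\in D_m.$$

*Then the set of $(y,u)$ such that $(y,u')\in C$ for every alteration $u'$ of $u$ on $\bigcup_mD_m$ has measure greater than $0.8$.*

**Proof.** For $n\ge0$, approximate $C$ to within $2^{-n^3-n}/20$ in measure by a set depending only on $y$ and finitely many columns, say the first $\rho(n)$. If $t\in\Omega$ vanishes in those columns, then $C$ and its translate by $t$ differ by a set of measure at most $2^{-n^3-n}/10$.

Let $H_m$ be the group of arrays supported in $D_1\cup\dots\cup D_m$, with $H_0=\{0\}$, and let

$$C_m=\{(y,u):(y,u+t)\in C\text{ for all }t\in H_m\}.$$

Write each $t\in H_m$ as $t'+t''$, with $t'\in H_{m-1}$ and $t''$ supported in $D_m$. A point of $C_{m-1}\setminus C_m$ has $(y,u+t')\in C$ and $(y,u+t'+t'')\notin C$ for one of these at most $2^{n_m^3}$ arrays $t$. Hence $C_{m-1}\setminus C_m$ has measure at most $2^{-m}/10$, and $\bigcap_mC_m$ has measure greater than $0.8$. Since $C$ is closed, every point of this intersection has the required property. $\square$

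In the next two proofs, $Z$ or $Z\times Z$ is identified with the Cantor set in $\mathbb R$. Both proofs use a $\sigma$-compact set $A$ together with a compact set $K$. Relative to such a pair, call $F$

*of type 1* if $F(A)=1$ and $F(K)>0$;
*of type 0* if $F(A)=F(K)=0$.

Given simultaneously strongly consistent estimators for the $F_\sigma$ sets, let $\delta_n$ be the indicator of $\{T_n(A)>\frac12\}$. Given such intervals for the compact sets, let $\delta_n$ be the indicator of $\{0\notin I_n(K)\}$. In either case $\delta_n$ is Borel, and

$$\text{if }F\text{ is of type }j\text{ and }x\notin N_F,\text{ then }\delta_n(x)=j\text{ for all large }n.\tag{8}$$

The essential point is that $N_F$ does not depend on $(A,K)$.

**Lemma 3.5.** *There are no permutation-invariant, simultaneously strongly consistent estimators for the $F_\sigma$ sets, and no such intervals for the compact sets.*

**Proof.** Suppose one of these exists. The plan is to construct a sequence which avoids $N_F$ for an $F$ of type 1, but whose unordered initial segments look like samples from distributions of type 0.

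*Step 1: the sets.* For $v\in Z$ and $B\subset\mathbb N$, let $v\setminus B$ be $v$ with its coordinates in $B$ set to zero, and let $\lambda_B$ be the law of $v\setminus B$ for uniform $v$. Let $\pi$ range over the countably many lists consisting of a rational probability vector $(a_1,\dots,a_k)$ and finite sets $B_1,\dots,B_k$. Put $F_\pi=\sum_ra_r\lambda_{B_r}$.

Take $Y=[0,1]^{\mathbb N}$ with product Lebesgue measure, and let $r(y_i)$ be the least $r$ with $y_i\le a_1+\dots+a_r$. Then

$$x^\pi(y,u)=\big(u^i\setminus B_{r(y_i)}\big)_{i\ge1}$$

is an iid sequence from $F_\pi$. Choose a compact $C\subset Y\times\Omega$, of measure greater than $0.9$, on which $x^\pi(y,u)\notin N_{F_\pi}$ for all $\pi$. Let $\rho$ be given by Lemma 3.4.

Choose disjoint blocks $b_m\subset\mathbb N$ with $|b_m|=m$ and $\min b_m>\max(m,\rho(m))$, leaving infinitely many integers unused. Lemma 3.4 applies with $n_m=m$ and $D_m=\{1,\dots,m\}\times b_m$. Define

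$$A=\{v: v\text{ vanishes on only finitely many of the }b_m\},$$

$$K=\{v:\text{for every }m,\text{ if }v\text{ vanishes on }b_m\text{ then }v_1=\dots=v_m=0\}.$$

These sets are $\sigma$-compact and compact, respectively. Let $\delta_n$ be the corresponding symmetric functions in (8).

Each $F_\pi$ is of type 1. Indeed $F_\pi(A)=1$ by the Borel–Cantelli lemma. Also, for large $l$, the event that $v_1=\dots=v_l=0$ and $v$ vanishes on no $b_m$ with $m>l$ has positive $F_\pi$-probability and is contained in $K$.

For $f\subset\mathbb N$ write $b(f)=\bigcup_{m\in f}b_m$ and $\mu_f=\lambda_{b(f)}$. If $f$ is infinite, then $\mu_f(A)=0$ and $\mu_f(K)=\mu_f(\{0\})=0$. Hence every countable mixture of such $\mu_f$ is of type 0.

*Step 2: uniformity on an open set of mixtures.* Let $\mathcal I\subset Z$ be the Polish space of infinite subsets of $\mathbb N$, and let $\Delta$ be the set of probability vectors in $\ell^1$. For $a\in\Delta$ and $\mathbf f=(f_1,f_2,\dots)\in\mathcal I^{\mathbb N}$, the probability that $\delta_n=0$ under iid sampling from $\sum_ja_j\mu_{f_j}$ is

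$$p_n(a,\mathbf f)=\sum_{j_1,\dots,j_n}a_{j_1}\cdots a_{j_n}\,\big(\mu_{f_{j_1}}\times\dots\times\mu_{f_{j_n}}\big)(\delta_n=0).$$

The product-measure factors form a countable family of Borel functions of $\mathbf f$. So there is a dense $G_\delta$ set $\mathcal G\subset\mathcal I^{\mathbb N}$ to which all of them restrict continuously (Kechris, 1995, Theorem 8.38). After a further countable intersection, it may be assumed that $\mathcal G$ is invariant under finite permutations of the coordinates, and that each $\mathbf f\in\mathcal G$ visits every nonempty open subset of $\mathcal I$ infinitely often.

Each $p_n$ is continuous on the Polish space $\Delta\times\mathcal G$, and $p_n\to1$ pointwise by (8). By the Baire category theorem, there are an $n_0$ and a nonempty open set on which $p_n\ge0.9$ for all $n\ge n_0$. Thus there are $\eta>0$, integers $k$ and $M$, a rational $a^0\in\Delta$ supported in $\{1,\dots,k\}$, and sets $e_1,\dots,e_k\subset\{1,\dots,M\}$ such that, for $(a,\mathbf f)\in\Delta\times\mathcal G$,

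$$p_n(a,\mathbf f)\ge0.9\quad\text{if }n\ge n_0,\ \ \|a-a^0\|_1<\eta,\ \text{ and }f_r\cap[1,M]=e_r\text{ for }r\le k.\tag{9}$$

Let $\pi$ consist of $(a^0_1,\dots,a^0_k)$ and $b(e_1),\dots,b(e_k)$.

*Step 3: the sequence.* Take a unit-rate Poisson process independent of $(y,u)$. Put $t_0=0$ and $t_l=l!$ for $l\ge1$, and let $\nu_l$ be the number of arrivals by time $t_l$. Choose $M_l\ge M$ with $P(\nu_l>M_l)\le2^{-l}/10$.

Fix $\mathbf f\in\mathcal G$. From its terms choose $g_{l,r}$, for $l\ge1$ and $r\le k$, with distinct indices and with $g_{l,r}\cap[1,M_l]=e_r$. Define

$$W_i=u^i\setminus b(g_{l,r(y_i)})\qquad\text{for }\nu_{l-1}<i\le\nu_l.$$

If $\nu_l\le M_l$ for all $l$, then each block set to zero in $W_i$, other than those in $b(e_{r(y_i)})$, has index $m>M_l\ge i$. In that case $W=x^\pi(y,u')$ for an alteration $u'$ of $u$ on $\bigcup_mD_m$. By Lemma 3.4, $W\notin N_{F_\pi}$ with probability at least $0.7$. Hence, by (8),

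$$\limsup_{l\to\infty}P\big(\delta_{\nu_l}(W)=0\big)\le0.3.\tag{10}$$

On the other hand, given $\nu_l=n$, the unordered arrival times are those of $n$ independent uniform points of $[0,t_l]$. So the unordered sample $W_1,\dots,W_n$ has the law of $n$ iid observations from

$$\sum_{j\le l}\frac{t_j-t_{j-1}}{t_l}\sum_{r\le k}a^0_r\,\mu_{g_{j,r}}.$$

Apply a finite permutation to $\mathbf f$ which puts $g_{l,1},\dots,g_{l,k}$ first. The weight vector $a$ of this mixture then satisfies $\|a-a^0\|_1\le2/l$. Since $\delta_n$ is symmetric, (9) gives

$$P(\delta_{\nu_l}(W)=0)\ge0.9\,P(\nu_l\ge n_0)\qquad\text{for }l>2/\eta,$$

which contradicts (10). $\square$

To dispense with symmetry, the following combinatorial statement will be used. The functions in it map the nonnegative integers to themselves.

**(S)** *However functions $h_z$ are assigned to the points $z\in Z$, there are $z,w\in Z$ and a nondecreasing $h\ge\max(h_z,h_w)$ such that the places where $z$ and $w$ differ form an infinite sequence $s_1<s_2<\cdots$ with*

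$$s_m>h(h(s_{m-1}))\qquad\text{for all }m\ge1,\text{ where }s_0=0.\tag{11}$$

**Lemma 3.6.** *If (S) holds, there are no simultaneously strongly consistent estimators for the $F_\sigma$ sets, and no such intervals for the compact sets. Whether or not (S) holds, there are no jointly Borel ones.*

**Proof.** Suppose such estimators or intervals exist. For $z\in Z$, let $F_z$ be the law on $Z\times Z$ of $(v,vz)$, where $v$ is uniform and the product is coordinatewise. An observation thus reveals a random half of the bits of $z$, and $x(z,u)=((u^i,u^iz))_{i\ge1}$ is an iid sequence from $F_z$.

Write $z\sim w$ if $z$ and $w$ differ in finitely many places, and put

$$K_w=\{(v,vw):v\in Z\},\qquad A_w=\bigcup_{w'\sim w}K_{w'}.$$

If $z$ and $w$ differ in $d\le\infty$ places, then $F_z(K_w)=2^{-d}$. Hence, relative to $(A_w,K_w)$, the distribution $F_z$ is of type 1 if $z\sim w$ and of type 0 otherwise. Let $\delta_n^w$ be the corresponding functions in (8).

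Fix $w$. By Egorov's theorem and inner regularity, there are a function $g_w$ and a compact set $C_w\subset\Omega$ of measure greater than $0.9$ such that every $u\in C_w$ satisfies $x(w,u)\notin N_{F_w}$ and, for all $k\geq0$,

$$\delta_n^w(x(z,u))=1\quad\text{if }n\ge g_w(k)\text{ and }z\text{ agrees with }w\text{ beyond place }k.\tag{12}$$

Let $\rho_w$ be given by Lemma 3.4 for $C_w$, and put $h_w(k)=\max(g_w(k),\rho_w(k),k+2)$.

Assume (S), and take $z,w,h$ and $(s_m)$ from it. Put $n_m=h(s_{m-1})$ and $D_m=\{1,\dots,n_m\}\times\{s_m\}$. The $n_m$ are nondecreasing, $n_m\ge m+1$, and $s_m>h(n_m)$. So Lemma 3.4 applies to both $C_z$ and $C_w$. The two sets it provides intersect, and altering a common point gives an array $u\in C_z\cap C_w$ which vanishes on $\bigcup_mD_m$.

For this $u$, the first $n_m$ observations reveal none of the bits $s_m,s_{m+1},\dots$. They are therefore the same for $z$ as for the point which differs from $w$ exactly at $s_1,\dots,s_{m-1}$. Since $u\in C_w$ and $n_m\ge g_w(s_{m-1})$, (12) gives

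$$\delta^w_{n_m}(x(z,u))=1\qquad\text{for all }m.\tag{13}$$

But $z\not\sim w$ and $x(z,u)\notin N_{F_z}$, so this contradicts (8).

Now drop (S), and suppose the procedures are jointly Borel. Since $w\mapsto K_w$ is continuous, $\delta^w_n(x)$ is Borel in $(w,x)$. The set

$$\Gamma=\{(z,u):\ \delta^w_n(x(z,u))\to1_{\{z\sim w\}}\text{ for every }w\}$$

is coanalytic, hence measurable (Kechris, 1995, Theorem 21.10). It has measure one by (8) and Fubini's theorem. Egorov's theorem on $Z\times\Omega$ gives a compact $C\subset\Gamma$ of measure greater than $0.9$, and a single function $g$, such that (12) holds with $g$ in place of $g_w$ for all $(w,u)\in C$.

Regard $w$ as row $0$ of the array, and let $\rho$ be given by Lemma 3.4 for $C$. Take a nondecreasing $h$ with $h(k)\ge\max(g(k),\rho(k),k+2)$, and any sequence satisfying (11). Apply the lemma with $n_m=h(s_{m-1})$ and $D_m=\{0,\dots,n_m\}\times\{s_m\}$. This yields $(w,u)\in C$ and $(z,u)\in C$, where $z$ and $w$ differ exactly at the $s_m$, and $u$ vanishes on each $\{1,\dots,n_m\}\times\{s_m\}$. Then (13) follows as before, contradicting $(z,u)\in\Gamma$. $\square$

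**Remark.** The distributions $F_z$ also show why the estimators in Theorem 1, unlike the refined empirical distributions of Gilat and Hill, cannot be probability measures. Suppose $\mu_n$ are probability measures, Borel in the first $n$ observations, with $\mu_n(K)\to F(K)$ for all compact $K$. Then $F\ll\sum_n2^{-n}\mu_n$ by inner regularity. Randomize $z$ uniformly, in the manner of Devroye and Györfi (1990). Given $n$ observations, infinitely many bits of $z$ remain uniform, so each $\sim$-class has conditional probability zero. Distributions from different classes are mutually singular, so $\mu_n\perp F_z$ for all $z$ outside countably many classes. Thus almost surely $F_z$ is singular to every $\mu_n$, a contradiction.

It remains to produce a model of (S). The forcing is the countable-support product of Silver forcing, and the chain-condition and fusion arguments are the standard ones for such products (cf. Baumgartner, 1985, for Sacks forcing; see Kunen, 1980, for the general method).

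**Lemma 3.7.** *If ZFC is consistent, so is ZFC together with (S).*

**Proof.** In the ground model $V$, let $\kappa=(2^{\aleph_0})^+$. A condition is a partial function $p:\kappa\times\mathbb N\to\{0,1\}$ with countable domain which leaves infinitely many places free in every row. Conditions are ordered by extension. A generic filter gives rows $z_\xi\in Z$, $\xi<\kappa$, and by density any two of them differ in infinitely many places. Three further facts are needed.

(a) *$\kappa$ remains a cardinal.* Take $\kappa$ conditions. Since $(2^{\aleph_0})^{\aleph_0}<\kappa$, the $\Delta$-system lemma gives $\kappa$ of them whose sets of used rows have the same countable pairwise intersection. There are at most $2^{\aleph_0}$ possible restrictions to those rows, so two of the conditions agree there and are compatible. Thus the forcing has the $\kappa$-chain condition.

(b) *Every function from the nonnegative integers to themselves in the extension is dominated everywhere by one in $V$.* Let $p_0$ force that $\dot h$ is such a function. Construct conditions $p_0\subset p_1\subset\cdots$ and finite sets $L_0\subset L_1\subset\cdots$ of places, with $L_m$ free in $p_m$, as follows.

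At stage $m$, go through the finitely many maps $e:L_m\to\{0,1\}$. For each, adjoin $e$ to the current condition, extend the result to decide $\dot h(m)$, and then delete the values on $L_m$. The final condition $p_{m+1}$ leaves $L_m$ free, and $p_{m+1}\cup e$ decides $\dot h(m)$ for every $e$. Obtain $L_{m+1}$ by adding to $L_m$ one new place which is free in $p_{m+1}$. Schedule the rows of these new places so that each row ever used is chosen infinitely often.

Then $\bigcup_mp_m$ is a condition. For each $m$ it forces $\dot h(m)$ to be at most the largest of the finitely many values decided at stage $m$. Since $p_0$ was arbitrary, (b) follows.

(c) *For each $\xi$ and each nondecreasing $h\in V$, the row $z_\xi$ extends a partial function in $V$ whose free places form an infinite sequence satisfying (11).* Indeed, in any condition the free places of row $\xi$ can be thinned to such a sequence, so the conditions which ensure this are dense.

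Now let $z\mapsto h_z$ be any assignment in the extension. For each $\xi<\kappa$, choose by (b) a nondecreasing $h^\xi\in V$ dominating $h_{z_\xi}$, and then a partial function $p^\xi\subset z_\xi$ as in (c) for $h^\xi$. By (a) there are fewer than $\kappa$ possible pairs $(h^\xi,p^\xi)$. So two distinct rows $z$ and $w$ receive the same pair $(h,p)$. They differ in infinitely many places, all of them free in $p$. Since $h$ is nondecreasing, (11) passes to subsequences, and (S) holds. $\square$

**Proof of Theorem 1.** The first assertion of (i) follows from Lemma 3.1, with $N_F$ the complement of $E_F$. The sets

$$\{F:q_F(\beta)>t\}=\{F:F(t)<\beta\},\qquad\{F:Q_F(\beta)<t\}=\{F:F(t-)>\beta\}$$

are weakly open. So the quantiles are semicontinuous, and hence of Baire class one. If $A$ is both $F_\sigma$ and $G_\delta$, then $1_A$ is a pointwise limit of continuous functions $\varphi_m:\mathbb R\to[0,1]$ (Kechris, 1995, Theorem 24.10). Thus $F(A)=\lim_m\int\varphi_m\,dF$ is of Baire class one.

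Conclusion (ii) is Lemma 3.5 together with the second assertion of Lemma 3.6.

For (iii), a parameter which has a strongly consistent estimator, or strongly consistent intervals, is determined by a sequence of Borel functions. There are therefore at most continuum many such parameters. Choose one procedure for each, and apply Lemma 3.3 with $\Gamma(\theta,F)$ the set of sequences having the limit required in (3) or (4). In the case of intervals $S_n^\theta$ is the pair of endpoints, and every value of $\tilde S_n^\theta$ is again such a pair.

To obtain $F_n^*$, apply Lemma 3.3 with $J$ the class of Borel sets, $S_n^A=F_n(A)$, and $\Gamma(A,F)$ the set of sequences satisfying the equality in (5). The hypothesis of the lemma is the classical law of the iterated logarithm.

Conclusion (iv) follows from Lemmas 3.6 and 3.7. The final statement follows from (iii), (iv), and Gödel's theorem that the continuum hypothesis is consistent with ZFC if ZFC is consistent. $\square$
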